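# Entropy Bounds for Discrete-Time Minimum Tracking With Randomized Differences in a Reacting Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*— Random perturbations allow a moving minimum to be tracked below the level of unknown but bounded noise. We ask how many random bits this takes. The function on $\mathbf R^d$ is smooth and $\mu$-strongly convex, with a fixed condition number greater than one. Its minimum moves by at most $A$ per step, and one value per step is measured with noise at most $\sigma$. The function and the noise may react to past measurement points, but not to the current one. We consider errors $\varepsilon$ with $\mu\varepsilon^2$ small compared with $\sigma$, and let $\gamma\le\sigma$ bound the one-step change of the function within distance $\varepsilon$ of its minimum. If $\gamma\ge\mu\varepsilon^2$, the best root-mean-squared error with $\rho$ random bits per step has order $(d^3\sigma^2A/(\mu^2\min\{\rho,d\}))^{1/5}$. Thus order $d$ bits per step, as spent by simultaneous perturbation, are necessary for the optimal error. If the function changes no faster than under a translation, one bit per step is enough. In between, the required rate is $d\gamma/(\mu\varepsilon^2)$ up to logarithms. There the lower bound assumes that measurements are read with finite resolution, and the upper bound uses a multiscale perturbation sequence.**

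## I. INTRODUCTION

Minimization from noisy function values goes back to Kiefer and Wolfowitz [1]. Granichin [2], Polyak and Tsybakov [3] and Spall [4] replaced coordinate differences by differences along random directions. Such simultaneous perturbation (SPSA) methods need one or two measurements per iteration. They also tolerate noise with no statistical structure, provided that it cannot anticipate the perturbation.

Granichin, Gurevich and Vakhitov [5] applied the one-sided version [6] to a drifting minimum and bounded its limiting mean-squared error; see also [7]. In their model the function changes between the two measurements of one difference, and a separate condition, (F), limits this change. Their algorithm draws $d$ fresh random signs per iteration. We show that condition (F) determines how much of this randomness is needed.

For a resting minimum and unlimited randomness the optimal rates are known [8]–[10]: accuracy $\varepsilon$ takes order $d^2\sigma^2/(\mu^2\varepsilon^4)$ measurements. Sharp results for higher smoothness and adversarial errors are given in [11]. At the other extreme, deterministic perturbation sequences converge under suitable assumptions on the noise [12], [13], and the cost of determinism in nonconvex problems is studied in [14]. We know of no earlier bound on the tracking error in terms of the amount of randomness. The closest idea comes from repeated games, where the payoff against an observant opponent is bounded through the entropy of the strategy [15], [16]. The one-bit part of our lower bound is an argument of that kind.

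Our main lower bound gains a further factor $d$ when the function can change quickly and in reaction to past measurement points. It rests on a family of smooth functions for which the Fisher information of a measurement is proportional, at most, to the entropy of the measurement point. When the function changes more slowly, part of the randomness can be reused. We give an algorithm that does so. For measurements of finite resolution, the number of bits it needs for the optimal error is the smallest possible up to logarithms.

Section II states the problem and Section III the algorithm. Section IV contains the results and Section V gives examples. The proofs are in the appendix.

## II. PROBLEM STATEMENT

At time $n=1,2,\dots$ an algorithm chooses a *probe* $x_n\in\mathbf R^d$ and observes

$$y_n=f_n(x_n)+v_n. \tag{1}$$

*The goal* is to estimate $\theta_n=\arg\min f_n$.

The algorithm has a private *source* $u=(u_1,u_2,\dots)$ of random variables, each taking finitely many values. The probe $x_n$ is a measurable function of $u_1,\dots,u_n$ and $y_1,\dots,y_{n-1}$. The estimate $\hat\theta_n$ may also use $y_n$. The *entropy rate* of the algorithm is

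$$\limsup_{n\to\infty} H(u_1,\dots,u_n)/n,$$

where $H$ is Shannon entropy in bits. Bits may be stored secretly and spent in bursts. Memory, computation and the size of the probes are not restricted.

The algorithm has *resolution* $\eta>0$ if its probes depend on the observations only through the readings $\tilde y_n=\eta\lfloor y_n/\eta\rfloor$. Resolution $\eta=0$ means no restriction, and then $\tilde y_n=y_n$.

The *environment* has its own random element $W$, independent of $u$. The pair $(f_n,v_n)$ is a measurable function of $W$ and $x_1,\dots,x_{n-1}$, and $f_0$ is not random. Thus the environment may react to every probe except the current one.

## III. ALGORITHM

For a vector of phases $\phi\in(\mathbf R/2\pi\mathbf Z)^d$, let $\Delta(\phi)$ have coordinates $\sqrt{2/d}\,\cos(\pi/4+\phi_l)$. Let $G_i(K)$ be the group of phase vectors whose entries are multiples of $2\pi/K$ and are constant on consecutive blocks of $2^i$ coordinates. The last block may be shorter.

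Time is divided into cycles of $T\ge2m$ steps. The estimate $\hat\theta$ is constant during a cycle. The cycle begins with $m$ pairs of probes

$$\hat\theta,\quad \hat\theta+\beta\Delta_j,\qquad j=0,\dots,m-1 .$$

The remaining probes are placed at $\hat\theta$ and ignored. Let $n_j$ be the time of the second probe of pair $j$. At the end of the cycle we set

$$\hat\theta\leftarrow\hat\theta-\alpha\hat g,\qquad \hat g=\frac d{m\beta}\sum_{j=0}^{m-1}\Delta_j\,(\tilde y_{n_j}-\tilde y_{n_j-1}). \tag{2}$$

The perturbation is $\Delta_j=\Delta(\phi^0+\dots+\phi^I)$. Here $\phi^i$ is the most recent draw from a group $G_i$, and all draws are uniform and independent. We use two schedules.

*Multiscale schedule.* Here $m=2^I\le d$ and $G_i=G_i(4m)$. The vector $\phi^i$ is redrawn whenever $j$ is divisible by $m/2^i$. A cycle uses at most $2d(I+1)(I+2)$ bits.

*Two-level schedule.* Here $m=d$, $I=1$, $G_0=G_0(4)$ and $G_1=\{0,(\pi,\dots,\pi)\}$. The vector $\phi^0$ is drawn once per cycle and $\phi^1$ once per pair. A cycle uses $3d$ bits.

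In both schedules $G_0\supset\dots\supset G_I\ni(\pi,\dots,\pi)$. For $m=1$ the coordinates of $\Delta_0$ are independent and equal $\pm1/\sqrt d$, so (2) is the algorithm of [5] with pauses. The nested groups are similar in spirit to the gradual dimension reduction of [17].

## IV. LIMITS OF STABILIZATION OF ESTIMATES

We write $|\cdot|$ for the Euclidean norm. An environment is *admissible* if the following conditions hold for all $n$ and $x$. We keep the letters used in [5].

**(A)** $\langle\nabla f_n(x),x-\theta_n\rangle\ge\mu|x-\theta_n|^2$, where $\mu>0$.

**(B)** $\nabla f_n$ is $M$-Lipschitz, where $\kappa=M/\mu>1$.

**(E)** $|\theta_n-\theta_{n-1}|\le A$, where $A>0$.

**(F)** $|f_n(x)-f_{n-1}(x)|\le\gamma_0+\gamma_1|x-\theta_{n-1}|$, where $\gamma_0\ge MA^2/2$ and $\gamma_1\ge MA$.

**(G)** $|v_n|\le\sigma$.

**Definition.** For $\rho>0$ and $\eta\ge0$ let

$$L^*(\rho,\eta)=\inf\,\sup\ \limsup_{n\to\infty}\,(E|\hat\theta_n-\theta_n|^2)^{1/2}.$$

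The infimum is over algorithms with entropy rate at most $\rho$ and resolution $\eta$. The supremum is over admissible environments.

We make three comments on the model.

1) The conditions are pathwise forms of those in [5], without the averaging parameter. The smallest values allowed for $\gamma_0,\gamma_1$ are those that accommodate a translation of the function by $A$.

2) Condition (H) of [5] makes a perturbation independent of the drift and the noise only up to the time of its use. Section II keeps this causal form and lets the shape of the function react as well. Our bounds on $\rho$ rely on such reactions.

3) The lower bounds use only $\mu$-strongly convex functions, while the upper bound needs only (A). The results therefore hold for both classes.

For an error level $\varepsilon>0$ define

$$\gamma=\gamma_0+\gamma_1\varepsilon,\qquad \lambda=\frac{d^2\sigma^2A}{\mu^2\varepsilon^5},\qquad b=\min\Big\{d,\ \max\Big\{1,\frac{d\gamma}{\mu\varepsilon^2}\Big\}\Big\}.$$

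For $\eta>0$ put $q=\log_2(3+2\sigma/\eta)$. Informally, $\lambda$ is the fraction of steps that must carry an informative measurement, and $b$ is the price of one such measurement in bits. We work in the range

$$\mu\varepsilon^2\le\sigma,\qquad\lambda\le1, \tag{3}$$

which implies $A\le\varepsilon/d^2$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

**Theorem 4.1.** Assume (3) and one of the following:

(a) $\min\{1,\rho\}\le\lambda$;

(b) $\gamma\ge\mu\varepsilon^2$ and $\rho\le\lambda d$;

(c) $\eta>0$ and $\rho+q\le\lambda b$.

*Then* $L^*(\rho,\eta)\ge c\varepsilon$.

**Theorem 4.2.** Assume (3), $\gamma\le\sigma$, $0\le\eta\le\mu\varepsilon^2/\sqrt d$, and one of the following:

(a) $\rho\ge\lambda b\log_2^4(2d/b)$;

(b) $\gamma\le2M\varepsilon^2d^{-3/2}$ and $\rho\ge\lambda$.

*Then* $L^*(\rho,\eta)\le C\varepsilon$. This bound is attained by algorithm (2), with the multiscale schedule in case (a) and the two-level schedule in case (b).

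At both ends of the range of $\gamma$ the bounds match without logarithms, and no restriction on the resolution is needed.

**Corollary 4.3.** We have $c\varepsilon\le L^*(\rho,0)\le C\varepsilon$ in each of the following cases.

(i) $\mu\varepsilon^2\le\gamma\le\sigma$, where
$$\varepsilon=\Big(\frac{d^3\sigma^2A}{\mu^2\min\{\rho,d\}}\Big)^{1/5}.$$

(ii) $\gamma_0=MA^2/2$, $\gamma_1=MA$ and $2M\varepsilon^2\le\sigma$, where
$$\varepsilon=\Big(\frac{d^2\sigma^2A}{\mu^2\min\{\rho,1\}}\Big)^{1/5}.$$

Case (i) applies for all sufficiently small $A$ if the other parameters are fixed and $\gamma_0<\sigma$. Its upper bound uses $m=1$. In this case, no way of saving random bits improves by more than a constant factor on running the algorithm of [5] less often.

With ample randomness both cases give the order $\varepsilon_0=(d^2\sigma^2A/\mu^2)^{1/5}$, as the stationary rates [8]–[10] suggest. For comparison, with deterministic drift the bound of [5] contains terms of orders $d\beta$, $dA/(\alpha\mu)$ and $(\alpha d\sigma^2/(\mu\beta^2))^{1/2}$ in its own parameters. Their sum is at least of order $d^{2/5}\varepsilon_0$.

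The theorems also locate the entropy rate needed for error of order $\varepsilon_0$ at intermediate $\gamma$. Let $b_0$ be the value of $b$ at $\varepsilon_0$. If the general assumptions of Theorem 4.2 hold at $\varepsilon_0$, the rate $b_0\log_2^4(2d/b_0)$ suffices. Conversely, let $D\ge1$ and $\mu D^2\varepsilon_0^2\le\sigma$. At $\varepsilon=D\varepsilon_0$ we have $\lambda=D^{-5}$ and $b\ge D^{-2}b_0$. By Theorem 4.1, an algorithm with resolution $\eta>0$ and worst-case error below $cD\varepsilon_0$ must therefore have

$$\rho>\max\{D^{-5},\ D^{-7}b_0-q\}. \tag{4}$$

## V. EXAMPLES

The first example shows why a random sign alone does not protect against a changing function. Suppose the next probe is $\hat\theta\pm\beta z$, where the unit vector $z$ is predictable. Let $e=\hat\theta-\theta\ne0$ and $t=\langle z,e\rangle/|e|$, and let $P$ be a symmetric orthogonal matrix with $Pe=|e|z$. Consider the quadratic with minimum $\theta$ and Hessian $\frac{M+\mu}2(\mathrm{Id}-tP)$. It has equal values at the two possible probes. It satisfies (A) and (B) whenever $|t|\le(\kappa-1)/(\kappa+1)$, which in high dimension covers most directions.

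Next consider schemes that choose a signed coordinate vector, or a signed row of a Hadamard matrix, at random. They have $\rho\le\log_2(2d)$. In the setting of Corollary 4.3(i), their error is at least $c(d/\log_2(2d))^{1/5}\varepsilon_0$, however the observations are processed. Cycling through deterministic directions with one random sign per step gives error at least $cd^{1/5}\varepsilon_0$.

The moving point $f_n(x)=\frac12|x-\theta_n|^2$ simulated in [5] has the constants of Corollary 4.3(ii). When the drift is slow enough for that corollary, the two-level schedule achieves error $C\varepsilon_0$ with one bit per step in every dimension.

Finally, suppose that $\gamma=\eta=\mu\varepsilon_0^2/\sqrt d$ at $\varepsilon=\varepsilon_0$, and that $\sigma/(\mu\varepsilon_0^2)$ grows as a fixed positive power of $d$. Then $b_0=\sqrt d$ and $q=O(\log d)$. By (4) and Theorem 4.2, the rate needed for error of order $\varepsilon_0$ lies between the orders $\sqrt d$ and $\sqrt d\log^4d$.

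## VI. CONCLUSION

In a reacting environment, randomized differences serve two purposes. One bit per informative measurement neutralizes bounded noise. Up to $d$ bits are needed to neutralize changes in the shape of the function, depending on the constants in (F).

Several questions remain open. For intermediate $\gamma$ there is a logarithmic gap. In that range Theorem 4.1(c) requires finite resolution and does not strengthen as $\rho$ falls below $q$. We have not optimized the dependence on $\kappa$, and we give no lower bound on $\rho$ for environments fixed in advance.

## VII. APPENDIX

The first lemma makes a posterior distribution sub-Gaussian by revealing side information. Decompositions of this type, with control of the covariance, appear in [18], [19]. Our proof uses the classical optimality condition for mixture likelihoods [20].

*Lemma 1.* Let $\Theta$ have law $P$ on a compact convex set $Q\subset\mathbf R^d$, and let $k(\theta,a)=\exp(-|\theta-a|^2/(2s^2))$. There is a probability measure $\Gamma$ on $Q$, depending measurably on $P$, with the following property. Put $Z(\theta)=\int k(\theta,a)\Gamma(da)$. Given $\Theta$, draw $a$ with density $k(\Theta,a)/Z(\Theta)$ with respect to $\Gamma$. Then

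$$E\{e^{\langle t,\Theta-a\rangle}\mid a\}\le e^{s^2|t|^2/2}\quad\text{for all }t\in\mathbf R^d, \tag{5}$$

$$E\Big|\nabla_\Theta\ln\frac{k(\Theta,a)}{Z(\Theta)}\Big|^2\le\frac{E|\Theta-E\Theta|^2-E|\Theta-E\{\Theta\mid a\}|^2}{s^4}. \tag{6}$$

*Proof.* Let $\Gamma$ maximize $\int\ln Z\,dP$. This functional is jointly weakly continuous in $(P,\Gamma)$, and the set of measures is compact. A maximizer therefore exists, and it can be chosen measurably by the measurable maximum theorem.

Put $D(a)=\int k(\theta,a)Z(\theta)^{-1}P(d\theta)$. Differentiating towards a point mass gives $D\le1$ on $Q$. Projecting $a$ onto $Q$ does not decrease $k$, so $D\le1$ everywhere. Since $\int D\,d\Gamma=1$, we have $D=1$ $\Gamma$-almost everywhere. The law of $\Theta$ given $a$ is thus $k(\theta,a)Z(\theta)^{-1}P(d\theta)$, and the inequality $D(a+s^2t)\le1$ is exactly (5).

It follows from (5) that $a=E\{\Theta\mid a\}$. The gradient in (6) equals $(a-E\{a\mid\Theta\})/s^2$. Its second moment is at most $E|a-Ea|^2/s^4$, which is the right side of (6). □

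The second lemma hides the minimum from a probe of small entropy. Its formula is a variant of Lasry–Lions regularization [21], with each point penalized by its code length.

*Lemma 2.* Let $0<c_0\le1/2$, $s,\delta>0$ and $|a|\le\delta$. Let $\nu$ be a probability measure with finite support $X\subset\mathbf R^d$. There are functions $h_\theta:\mathbf R^d\to\mathbf R$, $|\theta|\le\delta$, such that $\theta\mapsto h_\theta(x)$ is Lipschitz for each $x$ and

$$\nabla h_\theta\text{ is }2c_0\text{-Lipschitz},\qquad\nabla h_\theta(\theta)=-\theta,\qquad|h_\theta(\theta)|\le5\delta^2/c_0. \tag{7}$$

Moreover, let $\theta$ be random, with a density on this ball and with $Ee^{\langle t,\theta-a\rangle}\le e^{s^2|t|^2/2}$ for all $t$. Let $x\in X$ be random, with arbitrary dependence on $\theta$. Then

$$E|\nabla_\theta h_\theta(x)|^2\le\frac{300s^2}{c_0^2}\,E\ln\frac1{\nu(x)}, \tag{8}$$

where the derivative is taken with $x$ fixed.

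*Proof.* Put $\tau=4s^2/c_0$ and

$$V_z=\langle\theta-a,z\rangle+\tau\ln\frac1{\nu(z)}\quad(z\in X),$$

$$V_*=\min\Big\{\min_{z\in X}\Big(V_z+\frac{c_0}2|z-\theta|^2\Big),\ \frac{|\theta|^2}2+\frac{5\delta^2}{c_0}\Big\}.$$

For indices $i\in X\cup\{*\}$ let $z_i=i$ if $i\in X$, and let $z_*=\theta$. For a probability vector $\omega$ on these indices let $\bar z=\sum\omega_iz_i$. Define

$$\Phi(x,\omega)=\sum_i\omega_i\Big(V_i+\frac{c_0}2|x-z_i|^2\Big)+\frac{c_0}2|x-\bar z|^2,$$

$$\ell(x)=\min_\omega\Phi(x,\omega),\qquad h_\theta(x)=\ell(x)-\langle\theta,x\rangle .$$

We first prove (7). The function $\Phi-c_0|x|^2$ is affine in $x$, so $\ell-c_0|x|^2$ is concave. The function $\Phi+c_0|x|^2$ equals $\frac{c_0}2|2x-\bar z|^2$ plus a linear function of $\omega$. It is jointly convex, so $\ell+c_0|x|^2$ is convex. Hence $\nabla\ell$ exists and is $2c_0$-Lipschitz.

By the definition of $V_*$ we have $\Phi(\theta,\omega)\ge V_*$. Taking $\omega_*=1$ gives $\ell(x)\le V_*+c_0|x-\theta|^2$. Hence $\ell(\theta)=V_*$ and $\nabla\ell(\theta)=0$. Also

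$$V_z+\frac{c_0}2|z-\theta|^2\ge\langle\theta-a,\theta\rangle-\frac{|\theta-a|^2}{2c_0}\ge-\frac{3\delta^2}{c_0}.$$

Since $h_\theta(\theta)=V_*-|\theta|^2$, (7) follows.

To prove (8), fix $x\in X$ and set

$$\Lambda_x=\max_{z\in X}\Big(V_x-V_z-\frac{c_0}8|x-z|^2\Big)\ge0,\qquad\Lambda=\Lambda_x+\tau\ln\frac1{\nu(x)}.$$

Let $z^\circ$ be a point of $X$ attaining $V_*$. If there is none, let $z^\circ=\theta$. We claim that for every index $i$

$$V_i+\frac{c_0}2|x-z_i|^2\ge V_x-\Lambda+\frac{c_0}4\big(|x-z_i|^2+\mathbf 1_{i=*}|z^\circ-\theta|^2\big).$$

For $i\in X$ this follows from the definition of $\Lambda_x$. If $i=*$ and $V_*$ is attained in $X$, use in addition $|x-z^\circ|^2\le2|x-\theta|^2+2|z^\circ-\theta|^2$. In the remaining case use

$$V_x-\Lambda\le\langle\theta-a,x\rangle\le2\delta^2+2\delta|x-\theta|\le\frac{5\delta^2}{c_0}+\frac{c_0}4|x-\theta|^2 .$$

Since $\ell(x)\le V_x$, the claim shows that a minimizing $\omega$ satisfies

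$$B^2:=\sum_i\omega_i|x-z_i|^2+\omega_*|z^\circ-\theta|^2\le4\Lambda/c_0 .$$

As a function of $\theta$, $\ell(x)$ is a minimum of smooth functions with uniformly bounded gradients, indexed by $\omega$ and by the term chosen in $V_*$. It is therefore Lipschitz. Wherever it is differentiable, its gradient is that of any function attaining the minimum. This gives

$$\nabla_\theta h_\theta(x)=(1+c_0\omega_*)(\bar z-x)+(1-c_0)\omega_*(z^\circ-\theta)+c_0\omega_*(\theta-x).$$

Hence $|\nabla_\theta h_\theta(x)|^2\le(2+c_0)^2B^2\le25\Lambda/c_0$.

For fixed $x$, the choice of $\tau$ gives

$$Ee^{\Lambda_x/\tau}\le\sum_z\frac{\nu(z)}{\nu(x)}\exp\Big(\Big(\frac{s^2}{2\tau^2}-\frac{c_0}{8\tau}\Big)|x-z|^2\Big)=\frac1{\nu(x)} .$$

For random $x$ it follows that $E\,\nu(x)^2e^{\Lambda_x/\tau}\le\sum_z\nu(z)=1$. By Jensen's inequality, $E\Lambda\le3\tau E\ln(1/\nu(x))$. This proves (8). □

*Proof of Theorem 4.1.* Fix an algorithm with entropy rate at most $\rho$ and resolution $\eta$.

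*Step 1. The law of the next probe.* Given a history of probes and observations, let $\mathcal U_n$ be the set of source sequences for which the algorithm, fed these observations, chooses $x_1,\dots,x_n$. Once $W$ is fixed, the observations are functions of the probes. The event that the first $n$ probes take given values is then exactly $\{u\in\mathcal U_n\}$.

So in every environment the law of $u$ given $(W,x_1,\dots,x_n)$ is its prior law conditioned on $\mathcal U_n$. In particular, the law $\nu_n$ of $x_n$ given $(W,x_1,\dots,x_{n-1})$ has finite support and is determined by the earlier probes and observations. By the chain rule for entropy,

$$\sum_{k\le n}E\ln\frac1{\nu_k(x_k)}\le H(u_1,\dots,u_n)\ln2. \tag{9}$$

*Step 2. Cutting off.* Let $\delta\le\varepsilon/9$, to be fixed in Step 4. Put $s=\delta/\sqrt d$ and $R=\delta/c_0$. Take a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge2R$. Its gradient and Hessian can be bounded in norm by absolute multiples of $R^{-1}$ and $R^{-2}$.

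If $h$ satisfies (7), then $|\nabla h|\le7c_0R$ and $|h|\le26c_0R^2$ on $\{|x|\le2R\}$. So $\psi=\chi h$ has a $C_0c_0$-Lipschitz gradient, for an absolute constant $C_0\ge1$. Fix

$$c_0=\frac{\kappa-1}{2C_0(\kappa+1)},\qquad\bar\mu=\frac{M+\mu}2 .$$

Then $\Psi=\frac12|x|^2+\psi$ is minimized at $\theta$, and $\bar\mu\Psi$ is $\mu$-strongly convex with $M$-Lipschitz gradient. The function $\Psi$ itself is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient. Moreover,

$$|\psi|\le C\delta^2,\qquad|\nabla\psi|\le C\delta . \tag{10}$$

*Step 3. The environment.* Let $m=1$ in case (a), and let $m=\lceil d/b\rceil$ in cases (b) and (c). Thus $m=1$ also in case (b). Since $m\le d\le\varepsilon/A$, there is a multiple $N$ of $m$ with $\varepsilon/A\le N\le2\varepsilon/A$.

As is usual for nonstationary lower bounds [22], we divide time into epochs. Each has $2N$ steps, numbered $j=1,\dots,2N$. Let

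$$p_r(t)=r^{-1}\cos^2(\pi t/(2r)),\qquad|t|\le r.$$

This density has Fisher information $\pi^2/r^2$. In each epoch draw independently $\xi_1,\dots,\xi_N$ with density $p_{\sigma/2}$, and a vector $\Theta\in Q=[-s,s]^d$ whose coordinates are independent with density $p_s$. Note that $|\Theta|\le\delta$.

Put $\psi^0=0$ and $t_k=km/N$. For $k=1,\dots,N/m$, just before step $(k-1)m+1$, the environment constructs $\psi^k=\chi h^k$, where $h^k$ satisfies (7) with $\theta=t_k\Theta$. In case (a) it takes $h^k(x)=-t_k\langle\Theta,x\rangle$. In cases (b) and (c) it proceeds as follows. The *record* consists of all probes and observations so far, together with the centres $a_k$ drawn in the current epoch.

1. Apply Lemma 1 to the law of $\Theta$ given the record, and draw a centre $a_k$.
2. Simulate the next $2m-1$ probes. In the simulation, draw the source from its current conditional law. After a probe $x$, draw the reading uniformly from those compatible with $|y-\bar\mu|x|^2/2|\le\sigma$; there are at most $2^q$ of them. Let $\nu^k$ be the average of the laws of these $2m-1$ probes. If $m=1$, no readings are needed and $\nu^k=\nu_k$.
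3. Take $h^k$ from Lemma 2 with $\nu=\nu^k$, $a=t_ka_k$ and $\theta=t_k\Theta$.

With weights $w_k(j)=\max\{0,1-|j/m-k|\}$, define for $0\le j\le N$

$$\psi_j=\sum_kw_k(j)\psi^k,\qquad\psi_{N+j}=(1-j/N)\psi_N .$$

Let $\Psi_j=\frac12|x|^2+\psi_j$ and $f_j=\bar\mu(\Psi_j-\min\Psi_j)$. Every epoch begins and ends with the function $\bar\mu|x|^2/2$.

For $j>N$ let $v_j=0$. For $j\le N$ let $v_j=\xi_j+\bar\mu\min\Psi_j$ in cases (b) and (c). In case (a) subtract also $\bar\mu\psi_j(x_j^\circ)$, where $x_j^\circ$ is a most probable point of $\nu_j$. Thus, for $j\le N$,

$$y_j=\bar\mu|x_j|^2/2+\bar\mu r_j+\xi_j, \tag{11}$$

where $r_j=\psi_j(x_j)-\psi_j(x_j^\circ)$ in case (a) and $r_j=\psi_j(x_j)$ otherwise. Neither $f_j$ nor $v_j$ uses the current probe.

*Step 4. Admissibility.* Conditions (A) and (B) hold by Step 2, since the curvature bounds are preserved by convex combinations. Condition (G) follows from (3) and (10) if $\delta/\varepsilon$ is small.

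For (E), let $\Psi,\Psi'$ be as in Step 2, with minimizers $\theta,\theta'$ at distance $D$. Let $z_t$ minimize $(1-t)\Psi+t\Psi'$. The curvature bounds give $|z_t-\theta|\le3tD$ and $|z_t-\theta'|\le3(1-t)D$. Hence

$$|z_{t'}-z_t|\le2|t'-t|\,|\nabla\Psi'(z_t)-\nabla\Psi(z_t)|\le9D|t'-t| .$$

In both halves of the epoch the drift per step is therefore at most $9\delta/N\le A$.

For (F) in case (a), we have $\psi_j=-\chi\langle\theta_j,x\rangle$, and so

$$f_j(x)-f_{j-1}(x)=\bar\mu\big(\tfrac12|\theta_j-\theta_{j-1}|^2-\langle\theta_j-\theta_{j-1},\chi(x)x-\theta_{j-1}\rangle\big).$$

If $\chi(x)\ne1$, then $|x|\ge2\delta$, so $|\theta_{j-1}|\le|x-\theta_{j-1}|$. By convexity, $|\chi(x)x-\theta_{j-1}|\le|x-\theta_{j-1}|$ for all $x$. This gives (F).

In cases (b) and (c), (10) and $0\le f_j(\theta_{j-1})\le MA^2/2$ give

$$|f_j(x)-f_{j-1}(x)|\le\min\Big\{\frac{C\mu\delta^2}m,\ \frac{MA^2}2+\frac{C\mu\delta}m|x-\theta_{j-1}|\Big\}.$$

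Here $\gamma\ge\mu\varepsilon^2/m$. In case (b) this is assumed, and in case (c) it follows from $b\ge\rho+q>1$. Thus $\gamma_0\ge\mu\varepsilon^2/(2m)$ or $\gamma_1\ge\mu\varepsilon/(2m)$. In either event (F) holds if $\delta/\varepsilon$ is small. We now fix $\delta/\varepsilon$, depending only on $\kappa$.

*Step 5. The information inequality.* Let $\mathcal R$ be the record after step $N$. The part that precedes the epoch is independent of $\Theta$. Given $\Theta$ and the earlier entries:

- a centre has the density of Lemma 1 with respect to a measure $\Gamma$;
- a probe has law $\nu_j$, by Step 1;
- an observation has a translate of the density $p_{\sigma/2}$, by (11).

The measures $\Gamma$, $\nu_j$ and $\nu^k$ depend on the earlier record alone. So $(\Theta,\mathcal R)$ has a density $p$ with respect to the product of Lebesgue measure and a fixed measure on records. It is the product of the prior density and the densities just listed. For each record it is Lipschitz in $\Theta$ and vanishes on the boundary of $Q$. The same description shows that all posterior laws of $\Theta$ have densities.

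Integration by parts gives $E\langle\Theta-E\{\Theta\mid\mathcal R\},\nabla_\Theta\ln p\rangle=-d$. By Step 1, $u$ and $\Theta$ are conditionally independent given $\mathcal R$. Since $\theta_N=\Theta$, the Cauchy–Schwarz inequality gives the van Trees bound [23]

$$E|\hat\theta_N-\theta_N|^2\ge d^2/J,\qquad J=E|\nabla_\Theta\ln p|^2. \tag{12}$$

The gradient $\nabla_\Theta\ln p$ is the sum of the scores of the prior, the centres and the observations. Each score other than the first has mean zero given $\Theta$ and the earlier entries. Their second moments therefore add.

The prior contributes $\pi^2d/s^2$. The expected posterior variance of $\Theta$ does not increase as the record grows. Hence the bounds (6) telescope, and all centres together contribute at most $\delta^2/s^4=d/s^2$. Consequently

$$J\le\frac{11d^2}{\delta^2}+\frac{4\pi^2\bar\mu^2}{\sigma^2}\,\Sigma,\qquad\Sigma=\sum_{j\le N}E|\nabla_\Theta r_j|^2, \tag{13}$$

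where the record is held fixed in differentiation.

*Step 6. Information is bounded by entropy.* Let $\mathcal H=\sum_{j\le N}E\ln(1/\nu_j(x_j))$. By (9) and $\ln2<1$, infinitely many epochs have $\mathcal H\le2\rho N$. We show that in each of them

$$\Sigma\le C\delta^2\lambda N. \tag{14}$$

In case (a), $\nabla_\Theta r_j$ has norm at most $4R$ and vanishes if $x_j=x_j^\circ$. Also $1-\nu_j(x_j^\circ)\le\ln(1/\nu_j(x_j))$. Hence $\Sigma\le16R^2\min\{N,\mathcal H\}$, which gives (14).

In cases (b) and (c), suppose $k\ge1$ and $w_k(j)>0$. The simulation reproduces the actual probes up to step $j$ if its source lies in $\mathcal U_j$ and its readings equal the actual ones. Therefore

$$\ln\frac1{\nu^k(x_j)}\le\ln(2m-1)+2(m-1)q+\sum_{(k-1)m<i\le j}\ln\frac1{\nu_i(x_i)} .$$

The first two terms are absent if $m=1$, and otherwise their sum is at most $4(m-1)q$.

Apply (8) conditionally on the record up to and including $a_k$; its hypothesis holds by (5). We have $\sum_kw_k(j)=1$ and $\sum_jw_k(j)\le m$, and each $i$ occurs for at most two values of $k$. By convexity of the squared norm,

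$$\Sigma\le Cs^2\big(2m\mathcal H+4(m-1)qN\big)\le C\frac{\delta^2}d\,mN\lambda b .$$

Since $mb\le2d$, this proves (14).

Finally, $\lambda N\le2d^2\sigma^2/(\mu^2\varepsilon^4)$. So (13) and (14) give $J\le Cd^2/\delta^2$. By (12), the mean-squared error is at least $c\varepsilon^2$ at infinitely many times. □

For the upper bound write $\|\xi\|_2=(E|\xi|^2)^{1/2}$. Poincaré inequalities are used for randomized differences in [10]. We need the following discrete version.

*Lemma 3.* Let $2^i\le d$ and $K\ge4$, and let $\phi$ be uniform on a coset of $G_i(K)$. Suppose that $\nabla g$ is $2M$-Lipschitz and that $|\nabla g|\le D$ within distance $2\beta$ of $\hat\theta$. Then the standard deviation of $g(\hat\theta+\beta\Delta(\phi))$ is at most an absolute constant times

$$\beta\sqrt{2^i/d}\,(D+M\beta/K).$$

*Proof.* By Fourier expansion, the variance of a function on the cycle of length $K$ is at most $(4\sin^2(\pi/K))^{-1}\le K^2/16$ times its mean squared one-step increment. On a product of cycles these bounds add, by the Efron–Stein inequality.

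One step in the phase of a block moves the probe only in the coordinates of that block, by a distance at most $l=2\pi\beta K^{-1}\sqrt{2^{i+1}/d}$. So $g$ changes by at most $l|\nabla_{\rm block}\,g|+Ml^2$. There are at most $2d/2^i$ blocks. The standard deviation is therefore at most $\frac K4(lD+Ml^2\sqrt{2d/2^i})$. □

*Proof of Theorem 4.2.* In case (a), take the largest $m=2^I$ with $m(I+1)^2\le d/b$. By maximality, $d/m\le2b(I+2)^2$. Hence a cycle uses at most $32mb\log_2^4(2d/b)$ bits. If $m>1$, then $b<d$, and so

$$m(I+1)^2\gamma\le\mu\varepsilon^2. \tag{15}$$

In case (b) a cycle uses $3m$ bits. In both cases take $T=\lceil32m/\lambda\rceil$. Then the entropy rate is at most $\rho$, and $T\le33m/\lambda$. By (3), $TA\le33\varepsilon$. Let $\beta=\varepsilon/\zeta^2$, where $\zeta\le1/6$ is fixed below. Then $TA\le\beta$.

*Step 1. Decomposition of a difference.* Consider one cycle, and condition on $W$ and on all earlier cycles. This fixes $\hat\theta$ and $f_{n_0}$. Put $r=|\hat\theta-\theta_{n_0}|$ and $w=r+4\beta$. By (E) and (F), throughout the cycle

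$$|f_n(x)-f_{n-1}(x)|\le\gamma w/\varepsilon\qquad\text{if }|x-\hat\theta|\le3\beta. \tag{16}$$

Fix a pair $j$. Let $n(i)$ be the time of the first probe that uses the current draw $\phi^i$. Then $n_0=n(0)\le\dots\le n(I)=n_j$. Write

$$f_{n_j}=\sum_{i=0}^Ig_i,\qquad g_0=f_{n_0},\qquad g_i=f_{n(i)}-f_{n(i-1)}\quad(i\ge1).$$

The function $g_i$ is determined by the probes before time $n(i)$. None of them uses the current draws $\phi^i,\dots,\phi^I$. Hence, given $g_i$ and $\phi^0,\dots,\phi^{i-1}$, the total phase is uniform on the coset $\phi^0+\dots+\phi^{i-1}+G_i$. Let $\bar g_i$ be the average of $g_i(\hat\theta+\beta\Delta(\cdot))$ over this coset. Then

$$\tilde y_{n_j}-\tilde y_{n_j-1}=R_j+D_j^0+D_j,$$

where

$$R_j=\sum_{i=0}^I\bar g_i+v_{n_j}-\tilde y_{n_j-1},\qquad D_j^0=g_0(x_{n_j})-\bar g_0,$$

$$D_j=\sum_{i=1}^I\big(g_i(x_{n_j})-\bar g_i\big)+\tilde y_{n_j}-y_{n_j}.$$

The term $R_j$ is determined before the current $\phi^I$ is drawn. Since $G_I$ contains $(\pi,\dots,\pi)$, the vector $\Delta_j$ has mean zero with respect to that draw. Thus the vectors $\Delta_jR_j$ are martingale differences.

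*Step 2. The reaction of the function.* We show that, with an absolute constant $C_1$,

$$\|D_j\|_2\le C_1M\beta(\zeta w+\beta)/\sqrt d. \tag{17}$$

The rounding error is at most $\eta\le M\beta^2/\sqrt d$. In case (b), (16) gives $|g_1|\le2d\gamma w/\varepsilon\le4\zeta^2M\beta w/\sqrt d$, and (17) follows.

In case (a), $n(i)-n(i-1)\le2m/2^i$ for $i\ge1$. By (15) and (16), within distance $3\beta$ of $\hat\theta$,

$$|g_i|\le B_i:=\frac{2\zeta^2M\beta w}{2^i(I+1)^2}.$$

The gradient of $g_i$ is $2M$-Lipschitz. A central difference with step $t\le\beta$ therefore gives $|\nabla g_i|\le B_i/t+Mt$ within distance $2\beta$ of $\hat\theta$. With $t=\zeta\beta2^{-i/2}/(I+1)$ we obtain

$$|\nabla g_i|\le\frac{3\zeta Mw}{2^{i/2}(I+1)} .$$

By Lemma 3 with $K=4m\ge2^i$, the norm $\|g_i(x_{n_j})-\bar g_i\|_2$ is at most an absolute constant times

$$\frac{M\beta}{\sqrt d}\Big(\frac{\zeta w}{I+1}+\frac\beta{2^{i/2}}\Big).$$

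Summing over $i$ proves (17).

*Step 3. Mean and second moment.* We have $E\Delta_j=0$ and $E\Delta_j\Delta_j^T=\mathrm{Id}/d$. Hence $|E\Delta_j\xi|\le(\operatorname{Var}\xi/d)^{1/2}$ for every scalar $\xi$.

Expand $g_0$ at $\hat\theta$. Its linear part contributes exactly $\nabla f_{n_0}(\hat\theta)$ to $E\hat g$. By Lemma 3 with $i=0$, the remainder has standard deviation at most an absolute constant times $M\beta^2/\sqrt d$. Together with (17), this gives

$$|E\hat g-\nabla f_{n_0}(\hat\theta)|\le C_2M(\zeta r+\beta),$$

where $C_2$ is absolute. Fix $\zeta=\min\{1/6,\,1/(2C_2\kappa)\}$. The right side is then at most $\mu r/2+C\mu\varepsilon$.

By Lemma 3, (17) and (3),

$$\|D_j^0+D_j\|_2\le\frac{C\sigma w}{\varepsilon\sqrt d}.$$

Also

$$|\tilde y_{n_j}-\tilde y_{n_j-1}|\le2M\beta w+\gamma w/\varepsilon+2\sigma+\eta\le C\sigma w/\varepsilon,$$

so $\|R_j\|_2\le C\sigma w/\varepsilon$. Using the martingale property, $|\Delta_j|\le\sqrt2$ and $m\le d$, we get

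$$\|\hat g\|_2\le Sw,\qquad S=\frac{Cd\sigma}{\varepsilon^2\sqrt m}\ge\mu .$$

*Step 4. Stabilization.* Take $\alpha=\mu/(8S^2)$ and put $\vartheta=\alpha\mu/2\in(0,1)$. By (A) and Step 3,

$$E|\hat\theta-\alpha\hat g-\theta_{n_0}|^2\le r^2-\alpha\mu r^2+C\alpha\mu\varepsilon r+\frac{\alpha\mu}8w^2\le(1-\vartheta)r^2+\vartheta(C\varepsilon)^2 .$$

Now remove the conditioning, and let $e_k$ be the value of $\|r\|_2$ in cycle $k$. It is finite because $f_0$ is not random. By (E) and Minkowski's inequality,

$$e_{k+1}\le\big((1-\vartheta)e_k^2+\vartheta(C\varepsilon)^2\big)^{1/2}+TA .$$

The right side is an increasing contraction of $e_k$, and its fixed point is at most $C\varepsilon+2TA/\vartheta$. Moreover,

$$\frac{TA}\vartheta=\frac{16TAS^2}{\mu^2}\le\frac{CAd^2\sigma^2}{\lambda\mu^2\varepsilon^4}=C\varepsilon .$$

At the other times of a cycle the error exceeds $e_k$ by at most $TA\le33\varepsilon$. □

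*Proof of Corollary 4.3.* In case (i), $b=d$ and $\lambda=\min\{\rho,d\}/d$, so Theorem 4.2(a) applies. The lower bound is Theorem 4.1(b) for $\rho\le d$ and Theorem 4.1(a) for $\rho>d$.

In case (ii), $\lambda=\min\{\rho,1\}$. Since $A\le\varepsilon/d^2$, we have $\gamma\le2M\varepsilon^2/d^2\le\sigma$. Theorems 4.1(a) and 4.2(b) apply. □

## References

[1] Kiefer J., Wolfowitz J., Stochastic estimation of the maximum of a regression function, *Ann. Math. Statist.*, vol. 23, 1952, pp. 462–466.

[2] Granichin O. N., A stochastic recursive procedure with dependent noises in the observation that uses sample perturbations in the input, *Vestnik Leningrad Univ. Math.*, vol. 22, 1989, pp. 27–31.

[3] Polyak B. T., Tsybakov A. B., Optimal order of accuracy for search algorithms in stochastic optimization, *Probl. Inform. Transm.*, vol. 26, 1990, pp. 126–133.

[4] Spall J. C., Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, *IEEE Trans. Automat. Contr.*, vol. 37, 1992, pp. 332–341.

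[5] Granichin O., Gurevich L., Vakhitov A., Discrete-time minimum tracking based on stochastic approximation algorithm with randomized differences, *Proc. 48th IEEE Conf. Decision and Control*, 2009.

[6] Chen H.-F., Duncan T. E., Pasik-Duncan B., A Kiefer–Wolfowitz algorithm with randomized differences, *IEEE Trans. Automat. Contr.*, vol. 44, 1999, pp. 442–453.

[7] Granichin O., Amelina N., Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances, *IEEE Trans. Automat. Contr.*, vol. 60, 2015.

[8] Shamir O., On the complexity of bandit and derivative-free stochastic convex optimization, arXiv:1209.2388.

[9] Akhavan A., Pontil M., Tsybakov A. B., Exploiting higher order smoothness in derivative-free optimization and continuous bandits, arXiv:2006.07862.

[10] Akhavan A., Chzhen E., Pontil M., Tsybakov A. B., Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm, arXiv:2306.02159.

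[11] Loginov T., Dvinskikh D., Tupitsa N., Osmanov O., Dorn Y., Gasnikov A., Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions, arXiv:2610.05517.

[12] Xiong X., Wang I-J., Fu M. C., Randomized-direction stochastic approximation algorithms using deterministic sequences, *Proc. Winter Simulation Conf.*, 2002.

[13] Bhatnagar S., Fu M. C., Marcus S. I., Wang I-J., Two-timescale simultaneous perturbation stochastic approximation using deterministic perturbation sequences, *ACM Trans. Model. Comput. Simul.*, vol. 13, 2003.

[14] Peng Y., Tang Z., Jia W., Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace, arXiv:2610.27550.

[15] Neyman A., Okada D., Repeated games with bounded entropy, *Games Econom. Behav.*, vol. 30, 2000.

[16] Gossner O., Vieille N., How to play with a biased coin?, *Games Econom. Behav.*, vol. 41, 2002.

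[17] Kane D., Meka R., Nelson J., Almost optimal explicit Johnson–Lindenstrauss families, *Proc. RANDOM*, 2011.

[18] Eldan R., Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields*, vol. 176, 2020.

[19] El Alaoui A., Montanari A., An information-theoretic view of stochastic localization, arXiv:2109.00709.

[20] Lindsay B. G., The geometry of mixture likelihoods: a general theory, *Ann. Statist.*, vol. 11, 1983.

[21] Lasry J.-M., Lions P.-L., A remark on regularization in Hilbert spaces, *Israel J. Math.*, vol. 55, 1986.

[22] Besbes O., Gur Y., Zeevi A., Non-stationary stochastic optimization, *Operations Research*, vol. 63, 2015.

[23] Gill R. D., Levit B. Y., Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, vol. 1, 1995.
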